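# The Memory Cost of Optimal Low-Rank Stochastic Gradient Estimation for LLM Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting gradients onto random subspaces saves memory in large language model (LLM) training, at the price of extra variance. Li et al. (2026) found the unbiased rank-$r$ projection of least variance for a known $n\times n$ gradient second moment $\Sigma$. Their sampler keeps a full eigenbasis of $\Sigma$, which for a square layer is as large as the gradient itself. We determine how much of its benefit survives when the sampler keeps only $B$ bits about $\Sigma$, encoded in any way. For every spectrum, the optimal value is obtained by flattening the spectrum through reverse water-filling and then applying the unconstrained formula. This is exact up to a factor $1+o(1)$ when $r=o(n)$ and $B=o(n^2)$, and up to a constant factor always. For $nr\ll B\ll n^2$, the best $B$-bit sampler is worse than the unconstrained one by a worst-case factor $(1+o(1))\,n^2/(eB\ln4)$. Coming within a factor $1+\varepsilon$ takes $(\frac13+o(1))\,n^2\log_2(1/\varepsilon)$ bits, although parameter counting suggests the constant $\frac14$.

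**Keywords:** large language model training, stochastic gradient estimation, memory lower bounds, rate–distortion theory

## 1. Introduction

The memory used to train a large language model is spent largely on gradients and optimizer states. For an $m\times n$ weight matrix, each of these has $mn$ entries. Randomized subspace methods keep only the product of the gradient with a random $n\times r$ matrix. The resulting estimator can be made unbiased, and its variance depends on how the subspace is drawn.

Li et al. (2026) optimized this distribution in two settings. With no information about the gradient, isotropic sampling is optimal and multiplies the second moment by $n/r$. When the second-moment matrix $\Sigma$ is known, it is optimal to sample its eigenvectors with probabilities proportional to the square roots of the eigenvalues, capped at one. The second design can beat the first by a factor as large as $n/r$.

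The second design has a cost that this analysis does not count. Any of the $n$ eigenvectors may be drawn, so the sampler stores about $n^2$ numbers per layer. One could instead store a few eigenvectors, a diagonal, a Kronecker factorization, or a sketch. Some such summary might conceivably retain most of the gain, because a sampler does not have to reconstruct $\Sigma$.

We compare all summaries at once by counting bits. A sampler that stores $B$ bits chooses among $2^B$ projection distributions, and we optimize over all such lists. The two designs of Li et al. are the endpoints $B=0$ and $B=\infty$. Our contributions are as follows.

- **The optimal value for every spectrum (Theorem 1).** We give an explicit formula, a lower bound for all $B$-bit samplers, and one sampler that matches the formula for all $\Sigma$. The bounds agree asymptotically, including the constant, when $r=o(n)$ and $B=o(n^2)$.
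- **The worst-case price of limited memory (Theorem 2).** In the same range, the loss relative to the unconstrained design is asymptotic to $\max_{r\le k\le n}\frac nk4^{-B/(nk)}$. Thus no summary of subquadratic size retains the instance-dependent optimum up to a constant factor.
- **The memory needed for near-optimality (Theorem 3).** For $r\le n/2$, a factor $1+\varepsilon$ costs $\frac{n^2}{3}\log_2\frac1\varepsilon+O(n^2+n\log\frac1\varepsilon)$ bits. The hard instances have rank about $2n/3$.

Section 2 discusses related work, and Section 3 states the problem. Section 4 constructs the sampler, and Section 5 gives the main theorems. Section 6 evaluates them on examples, and Section 7 concludes. The Appendix contains the proofs.

## 2. Literature Review

Three lines of work are relevant.

**Unbiased low-rank estimation.** Isotropic subspace gradients were analyzed by Kozak et al. (2021). Sampling singular directions in proportion to their size appears in Wang et al. (2018). Its optimality for a known matrix was shown by Benzing et al. (2019) and Barnes et al. (2025). The closest work is Li et al. (2026), whose objective and admissible class we adopt. Lemma 1 below is a matrix form of their argument, and Liu (2026, Lemma A.2) has a related inequality. These results do not restrict the description of the sampling distribution.

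**Compressed second-moment information.** Memory-efficient optimizers store leading singular vectors (Zhao et al. 2024), sketches (Feinberg et al. 2023, Rakhshan et al. 2026), or quantized eigenvectors (Wang et al. 2024). Our sampler also quantizes eigenvectors. What is new is the proof that, with the right allocation of bits, no other representation is asymptotically better for this task. Space lower bounds for covariance sketches (Ghashami et al. 2016) concern approximation of the matrix, which is a different requirement.

**Quantization and covering.** Reverse water-filling is the classical solution of the Gaussian rate–distortion problem (Cover and Thomas 2006, Chapter 10). Dai et al. (2008) study the quantization of subspaces. Hinrichs et al. (2017) show that, for $n\le B\le n^2$, covering the nuclear-norm ball by $2^B$ Frobenius balls needs radius of order $\sqrt{n/B}$. This parallels the order $n^2/B$ in Theorem 2, but gives neither its constant nor a formula for each spectrum. For $r=1$, Theorem 3 is a covering theorem for real density matrices under a $\chi^2$ divergence. For probability vectors under the Kullback–Leibler divergence, the covering exponent is half the dimension (Tang 2022). Here it is asymptotically two thirds of the dimension.

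**Notations.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|x|$ for the Euclidean norm. Also, $x_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$, with $\log^+0=0$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line.

## 3. Problem Formulation: Projection Design under a Memory Budget

Let $\hat g\in\mathbb R^{m\times n}$ be an unbiased estimator of a gradient $g$, such as a backpropagation or likelihood-ratio estimator. Write
$$\Sigma=\mathbb E[\hat g^\top\hat g]=Q\,\mathrm{diag}(\sigma)\,Q^\top,\qquad \sigma_1\ge\dots\ge\sigma_n\ge0,\quad\sigma_1>0,$$
where $Q$ has columns $q_1,\dots,q_n$.

Fix $1\le r<n$. The admissible class $\mathcal D$ consists of the laws of $P=VV^\top$ with $V\in\mathbb R^{n\times r}$ and $\mathbb EP=I$. If $P\sim\mathbb P\in\mathcal D$ is independent of $\hat g$, then
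$$\mathbb E\|\hat gP-g\|_F^2=\Phi(\mathbb P,\Sigma)-\|g\|_F^2,\qquad \Phi(\mathbb P,\Sigma):=\mathbb E\operatorname{tr}(\Sigma P^2).$$
The weakly unbiased case $\mathbb EP=cI$ only multiplies $\Phi$ by $c^2$. By Theorem 3 of Li et al. (2026), the infimum of $\Phi$ over $\mathcal D$ is
$$\Phi_{\min}(\sigma)=\inf\Big\{\sum_i\frac{\sigma_i}{\pi_i}:\ 0<\pi_i\le1,\ \sum_i\pi_i\le r\Big\}.\tag{1}$$
When $\sigma_n>0$, it is attained at $\pi_i^\star=\min\{1,\sqrt{\sigma_i/\mu}\}$, where $\mu$ makes $\sum_i\pi_i^\star=r$.

**Definition 1.** For an integer $B\ge0$, a **$B$-bit design** is a nonempty set $\mathcal C\subset\mathcal D$ of at most $2^B$ laws. Its value at $\Sigma$ is $\Phi_{\mathcal C}(\Sigma)=\min_{\mathbb P\in\mathcal C}\Phi(\mathbb P,\Sigma)$.

An encoder sees $\Sigma$ exactly and stores the index of a law. The sampler then draws as many fresh projections from that law as training requires. We count only the stored index, and leave computation and temporary workspace unrestricted.

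**Example 1.** Isotropic sampling is a $0$-bit design. A sampler determined by $p$ numbers of $w$ bits each is a $pw$-bit design. This includes diagonal, sparse, low-rank, Kronecker and learned representations.

## 4. Low-Rank Gradient Estimation with Quantized Eigenvectors

### 4.1. Inclusion Matrices and the Flattened Spectrum

Call a symmetric matrix $\Pi$ an **inclusion matrix** if $0\prec\Pi\preceq I$ and $\operatorname{tr}\Pi\le r$.

**Lemma 1.** *For each $\mathbb P\in\mathcal D$ there is an inclusion matrix $\Pi$ such that $\Phi(\mathbb P,\Sigma)\ge\operatorname{tr}(\Sigma\Pi^{-1})$ for all $\Sigma$. For each inclusion matrix $\Pi$, some $\mathbb P\in\mathcal D$ gives equality for all $\Sigma$.*

A design can therefore be treated as a list of inclusion matrices. The next definition gives the quantity that will describe the best list.

**Definition 2.** Given $\sigma$ and $B$, define the water level $\theta\in(0,\sigma_1]$ and the rates $b_i$ by
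$$b_i=\tfrac12\log_2^+(\sigma_i/\theta),\qquad\sum_ib_i=B/n.$$
The **residual energy**, the **flattened spectrum** and its value are
$$D=\sum_i\min\{\sigma_i,\theta\},\qquad\tilde\sigma_i=(\sigma_i-\theta)_++\frac Dn,\qquad\Psi_B(\sigma)=\Phi_{\min}(\tilde\sigma).$$

Flattening spreads the energy below the water level evenly over all $n$ directions. The rates $b_i$ solve the convex reverse water-filling problem, so
$$D=\min\Big\{\sum_i\sigma_i4^{-\beta_i}:\ \beta_i\ge0,\ \sum_i\beta_i\le B/n\Big\}.\tag{2}$$

**Lemma 2.** $\ \max\{\operatorname{tr}\Sigma,\ nD/r\}\le\Psi_B(\sigma)\le\big(\sqrt{\Phi_{\min}(\sigma)}+\sqrt{nD/r}\big)^2.$

### 4.2. Design of the Sampler

Rogers (1963) proved that, for $0<\delta<1$, the unit ball of $\mathbb R^n$ can be covered by at most $Cn^{5/2}\delta^{-n}$ balls of radius $\delta$. Normalizing the centers gives, for each integer $j\ge1$, a set $\mathcal N_j$ of at most $Cn^{5/2}2^j$ unit vectors with the following property:
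$$\text{every unit vector }q\text{ has some }u\in\mathcal N_j\text{ with }1-(u^\top q)^2\le4^{-j/n}.\tag{3}$$

**Algorithm 1 (Quantized-eigenvector sampler).**

*Input:* $\Sigma$, $B$, a threshold $\eta>0$, and probabilities $1\ge\pi_1\ge\dots\ge\pi_k\ge\pi_0>0$. Here $k=\#\{i:b_i>\eta\}$, and we require $\sum_{i=1}^k\pi_i+(n-k)\pi_0\le r$.

1. If $k=0$, store nothing, set $\Pi=(r/n)I$, and go to step 6.
2. For $i\le k$, set $j_i=\lceil n\min\{b_i-\eta,\,2\log_2n\}\rceil$. Choose $u_i\in\mathcal N_{j_i}$ satisfying (3) for $q_i$.
3. For $0\le i\le k$, set $\hat\pi_i=\lceil n^2\pi_i\rceil/(n^2+n)$.
4. Store $k$, the $j_i$, the indices of the $u_i$, and the $\hat\pi_i$.
5. From these data, use Gram–Schmidt to form orthonormal $v_1,\dots,v_k$ with $u_i\in\operatorname{span}(v_1,\dots,v_i)$. Set $\Pi=\hat\pi_0I+\sum_{i=1}^k(\hat\pi_i-\hat\pi_0)v_iv_i^\top$.
6. Draw $P$ from the law that Lemma 1 assigns to $\Pi$.

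**Proposition 1 (Construction).** *There is an absolute constant $C_0\ge1$ such that, for $\eta\ge C_0/\sqrt n$, the laws produced by Algorithm 1 over all inputs form a $B$-bit design. The law produced for $\Sigma$ satisfies*
$$\Phi\le\Big(1+\frac1n\Big)\Big(\sum_{i=1}^k\frac{\sigma_i-\theta}{\pi_i}+\frac{4^\eta D}{\pi_0}\Big)+\frac{2\operatorname{tr}\Sigma}{n^2}.\tag{4}$$

Eigenvector $i$ receives about $b_i$ bits per coordinate. The part of it that is recorded is sampled with probability at least about $\pi_i$. The rest is covered by the background probability $\pi_0$.

## 5. The Optimal Trade-off between Memory and Variance

Throughout, let $\zeta=\min\{1,\max\{r/n,\ B/n^2\}\}$. Note that $\zeta\ge1/n$.

### 5.1. Instance-Dependent Bounds

**Theorem 1 (Optimal $B$-bit random projector).**

*(i) Fix any $B$-bit design $\mathcal C$ and any spectrum $\sigma$. If $Q$ is Haar distributed, then*
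$$\mathbb E\,\Phi_{\mathcal C}(\Sigma)\ge\max\Big\{\frac nrD,\ \ \frac14\Psi_B(\sigma),\ \ (1-C\zeta^{1/5})\Psi_B(\sigma)\Big\}.$$

*(ii) There is one $B$-bit design $\mathcal C$ such that every $\Sigma$ satisfies*
$$\Phi_{\mathcal C}(\Sigma)\le(1+C\zeta^{1/2})\,\Psi_B(\sigma).$$

At $B=0$ the flattened spectrum is constant, and $\Psi_0=\frac nr\operatorname{tr}\Sigma$. As $B\to\infty$, $\Psi_B\to\Phi_{\min}$. The formula thus joins the two optima of Li et al. The design in (i) may be tailored to $\sigma$, while the design in (ii) is not. Because (i) is an average, it also holds when the encoder and the sampler share free random bits.

The difficulty in (i) is that an arbitrary inclusion matrix need not resemble a list of approximate eigenvectors. The next lemma extracts an allocation of bits from any list.

**Lemma 3.** *Let $Q$ be Haar distributed, and let $W=W(Q)\succ0$ take at most $2^B$ values. Then*
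$$\mathbb E\operatorname{tr}(\Sigma W)\ge D\exp\Big(\frac1n\mathbb E\ln\det W\Big).$$

Applied to $W=\Pi^{-1}$, this gives the bound $nD/r$. For the sharp bound we split $\Pi^{-1}$ into two parts. One pays for the residual energy, and the other pays for the leading eigenvalues.

**Remark 1.** Searching $\mathcal N_j$ can take exponential time. One may instead round each coordinate of $q_i$ to the nearest multiple of $2^{-j/n}/\sqrt n$ and normalize. This satisfies (3). The integer vector obtained has $\ell_1$ norm at most $2n2^{j/n}$, so a Golomb code stores it in $j+O(n)$ bits. Taking $\eta$ to be a large constant absorbs the overhead. The second case in the proof of Theorem 1(ii) then gives a polynomial-time $B$-bit design with $\Phi\le C\Psi_B$.

### 5.2. Worst-Case Bounds

The price of limited memory is
$$\rho(B)=\inf_{\mathcal C}\ \sup_\Sigma\ \frac{\Phi_{\mathcal C}(\Sigma)}{\Phi_{\min}(\sigma)},$$
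where $\mathcal C$ ranges over $B$-bit designs.

**Theorem 2 (Subquadratic memory).** *Let $B\le n^2$, and put $\rho_0=\max_{r\le k\le n}\frac nk4^{-B/(nk)}$, the maximum being over integers. Then*
$$\rho_0\le\rho(B)\le(1+C\zeta^{1/2})\rho_0.$$
*In particular, if $B/(nr)\to\infty$ and $B/n^2\to0$, then*
$$\rho(B)=(1+o(1))\frac{n^2}{eB\ln4}.$$

In the latter range, the hard instances are projectors of rank about $(B/n)\ln4$. They have rank $o(n)$, so assuming that gradients have rank much smaller than $n$ does not remove the obstacle. The budget gives each of their eigenvectors $1/\ln4\approx0.72$ bits per coordinate.

For larger budgets, let $B^\star(\varepsilon)$ be the least $B$ for which some $B$-bit design satisfies $\Phi_{\mathcal C}(\Sigma)\le(1+\varepsilon)\Phi_{\min}(\sigma)$ for all $\Sigma$.

**Theorem 3 (Memory for near-optimality).** *For $r\le n/2$ and $0<\varepsilon\le1/2$,*
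$$\Big|B^\star(\varepsilon)-\frac{n^2}{3}\log_2\frac1\varepsilon\Big|\le C\Big(n^2+n\log_2\frac1\varepsilon\Big).$$

An inclusion matrix has about $n^2/2$ parameters. Near a smooth minimum, each needs accuracy $\sqrt\varepsilon$, which suggests the constant $1/4$. This count fails for singular $\Sigma$. If $\Sigma$ has rank $k>r$ and comparable nonzero eigenvalues, a near-optimal sampler can spend only an $O(\varepsilon)$ fraction of its probability on the kernel. An angular error $\delta$ in the range then costs about $\delta^2/\varepsilon$, so the range must be stored to accuracy $\varepsilon$. The count becomes $k(n-k)+k^2/4$, which peaks at $k=2n/3$. The upper bound shows that spectra with many scales are no harder.

The obstacle is not caused by the form $\hat gVV^\top$, or by exact unbiasedness.

**Proposition 2 (Beyond the admissible class).**

*(i) Let $\mathcal L$ be a random linear map on $\mathbb R^{m\times n}$, independent of $\hat g$, with rank at most $mr$ and mean equal to the identity. There is an inclusion matrix $\Pi$, determined by the law of $\mathcal L$, such that $\mathbb E\|\mathcal L(\hat g)\|_F^2\ge\operatorname{tr}(\Sigma\Pi^{-1})$ whenever $\hat g$ has independent centered rows of covariance $\Sigma/m$.*

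*(ii) Let $\Sigma$ project onto a uniformly random subspace of dimension $k\ge B/n$. A possibly randomized encoder sees $\Sigma$ and selects one of $2^B$ fixed laws on $n\times n$ matrices of rank at most $n/2$. A draw $\bar P$ from the selected law satisfies $\mathbb E\|\Sigma^{1/2}(\bar P-I)\|_F^2\ge k/64$.*

By (i), all three lower bounds extend to unbiased linear estimators built from any $mr$ measurements, including oblique and two-sided ones.

For (ii), suppose $r\le n/2$ and $B\le n^2$. Take $k=\lceil\zeta n\rceil$, and let $\bar P$ be the average of $\lfloor n/(2r)\rfloor$ projections. Independent draws from a sufficiently near-optimal law in $\mathcal D$ give error at most $4k^2/n$. A $B$-bit scheme is therefore worse by a factor of order $1/\zeta$, even if its projections are biased, dependent, or drawn in advance.

## 6. Numerical Examples

The examples below evaluate the formulas. No training experiments were run.

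**A single layer.** Take $n=4096$ and $r=4$. A full eigenbasis in 16-bit precision occupies 32 MiB. Theorem 2 gives the following bounds, with no asymptotic error.

| Stored bits $B$ | Size | $\rho(B)$ is at least |
|---|---|---|
| $0$ | 0 | 1024 |
| $16n$ | 8 KiB | 67.9 |
| $64n$ (one 16-bit matrix $V$) | 32 KiB | 16.9 |
| $256n$ | 128 KiB | 4.2 |

This bound becomes trivial near $B=0.27n^2$. It therefore matters most when the budget is well below one bit per entry of $\Sigma$.

**Power-law spectra.** Let $\sigma_i=i^{-\alpha}$, with $1<\alpha<2$ and $r$ fixed, and let $n\ll B\ll n^2$. By Stirling's formula, $k\sim B\ln4/(\alpha n)$ eigenvalues lie above the water level, and $D\sim\frac{\alpha}{\alpha-1}k^{1-\alpha}$. Since $\Phi_{\min}$ has order $n^{2-\alpha}/r=o(nD/r)$, Theorem 1 and Lemma 2 give the optimal value
$$(1+o(1))\,\frac{\alpha}{\alpha-1}\cdot\frac nr\Big(\frac{\alpha n}{B\ln4}\Big)^{\alpha-1}.$$
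The loss relative to $\Phi_{\min}$ has order $(n^2/B)^{\alpha-1}$. Quadratic memory is thus needed for these decaying spectra too.

## 7. Conclusion

The instance-dependent optimum of Li et al. cannot in general be kept with subquadratic memory. For $r=o(n)$ and any subquadratic budget, quantizing the eigenvectors at the reverse water-filling rates is asymptotically optimal for every spectrum. Near-optimality on all instances costs about $\frac13n^2\log_2(1/\varepsilon)$ bits.

Two cases remain open. When $B$ is proportional to $n^2$, or $r$ to $n$, Theorem 1 determines the value only up to a constant factor. Estimators that are nonlinear in the sampled gradient are outside our lower bounds.

## Appendix

### Proof of Lemma 1

Let $E$ be the orthogonal projector onto the range of $P$, and let $\Pi=\mathbb E[E]$. Then $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le r$. If $x^\top\Pi x=0$, then $x^\top P=0$ almost surely, and $\mathbb EP=I$ forces $x=0$. So $\Pi\succ0$. Since $EP=P$,
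$$0\le\mathbb E|Px-E\Pi^{-1}x|^2=\mathbb E|Px|^2-x^\top\Pi^{-1}x\tag{5}$$
whenever $\mathbb E|Px|^2<\infty$. Hence $\mathbb E|Px|^2\ge x^\top\Pi^{-1}x$ for every $x$. Take $x=q_i$, multiply by $\sigma_i$, and sum.

Conversely, let $\Pi=\sum_i\pi_iv_iv_i^\top$ be a spectral decomposition. The vector $\pi$ lies in the convex hull of the indicator vectors of sets of size at most $r$. So there is a random set $J$ with $|J|\le r$ and $\Pr(i\in J)=\pi_i$. The matrix $P=\sum_{i\in J}\pi_i^{-1}v_iv_i^\top$ has $\mathbb EP=I$ and $\mathbb EP^2=\Pi^{-1}$. ∎

### Proof of Lemma 2

The lower bounds follow from $\pi_i\le1$ and $\sum_i1/\pi_i\ge n^2/r$, since $\sum_i\tilde\sigma_i=\operatorname{tr}\Sigma$ and $\tilde\sigma_i\ge D/n$.

If $\pi$ is feasible in (1) and $0<t<1$, then so is the vector with entries $(1-t)\pi_i+tr/n$. As $\tilde\sigma_i\le\sigma_i+D/n$,
$$\Psi_B\le\frac{\Phi_{\min}}{1-t}+\frac{nD}{tr}.$$
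Minimize over $t$. ∎

### Proof of Proposition 1

*Memory.* If $k\ge1$, the index of $u_i$ takes $j_i+O(\log n)$ bits, and each other stored number takes $O(\log n)$ bits. For large enough $C_0$, the total is at most
$$\sum_{i=1}^k\big(nb_i-n\eta+C\log n\big)\le B-1.$$
There are at most $2^B$ such messages, including the empty one.

*Value.* For $i>k$ we have $\sigma_i\le4^\eta\min\{\sigma_i,\theta\}$. If $k=0$, this gives $\Phi=\frac nr\operatorname{tr}\Sigma\le4^\eta D/\pi_0$.

Suppose $k\ge1$. Rounding preserves the order of the probabilities, and
$$\frac{n}{n+1}\pi_i\le\hat\pi_i\le1,\qquad\hat\pi_0\ge\frac1{2n^2},\qquad\operatorname{tr}\Pi\le\frac{n^2r+n}{n^2+n}\le r.$$
So $\Pi$ is an inclusion matrix.

Let $i\le k$. By (3), the squared distance from $q_i$ to $\operatorname{span}(v_1,\dots,v_i)$ is at most $d_i:=4^\eta\theta/\sigma_i+n^{-4}$. This span is invariant under $\Pi$. The eigenvalues of $\Pi$ are at least $\hat\pi_i$ on it, and at least $\hat\pi_0$ on its complement. Since $\hat\pi_0\le\hat\pi_i$,
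$$\sigma_i\,q_i^\top\Pi^{-1}q_i\le\frac{\sigma_i(1-d_i)}{\hat\pi_i}+\frac{\sigma_id_i}{\hat\pi_0}\le\frac{\sigma_i-\theta}{\hat\pi_i}+\frac{4^\eta\theta}{\hat\pi_0}+\frac{2\sigma_i}{n^2}.$$
For $i>k$, the left side is at most $4^\eta\min\{\sigma_i,\theta\}/\hat\pi_0$. Summing over $i$ gives (4). ∎

### Proof of Lemma 3

Let $U$ be a uniformly random $n\times k$ matrix with orthonormal columns. For fixed $A\succ0$ with $\det A=1$,
$$\mathbb E\det(U^\top AU)^{-n/2}=1.\tag{6}$$
This is the normalization of the matrix angular central Gaussian law (Chikuse 2003). To verify it, note that $\int_{\mathbb R^{n\times k}}e^{-\operatorname{tr}(X^\top AX)/2}dX$ does not depend on $A$. In polar coordinates $X=UT^{1/2}$, the volume element is proportional to $\det(T)^{(n-k-1)/2}\,dT\,dU$. The integral over $T\succ0$ is a constant times $\det(U^\top AU)^{-n/2}$. Comparing with $A=I$ gives (6).

Now put $A=W/(\det W)^{1/n}$, and define
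$$\beta_i=-\tfrac12\,\mathbb E\log_2(q_i^\top Aq_i),\qquad J=\{i:\beta_i>0\}.$$
The set $J$ is deterministic. Let $Q_J$ hold the corresponding columns of $Q$. By Hadamard's inequality and then Jensen's,
$$n\sum_{i\in J}\beta_i\le\mathbb E\log_2\det(Q_J^\top AQ_J)^{-n/2}\le\log_2\mathbb E\det(Q_J^\top AQ_J)^{-n/2}\le B.$$
The last step bounds the term for the selected $A$ by the sum over its at most $2^B$ values, and applies (6) to each.

Thus the numbers $(\beta_i)_+$ are feasible in (2). Jensen's inequality also gives
$$\mathbb E\,q_i^\top Wq_i\ge4^{-(\beta_i)_+}\exp\big(\tfrac1n\mathbb E\ln\det W\big).$$
Multiply by $\sigma_i$, sum, and use (2). ∎

### Proof of Theorem 1

**(i)** By Lemma 1, $\Phi_{\mathcal C}(\Sigma)\ge\operatorname{tr}(\Sigma\Pi^{-1})$ for an inclusion matrix $\Pi=\Pi(Q)$ taking at most $2^B$ values. Since $(\det\Pi)^{1/n}\le r/n$, Lemma 3 gives the bound $nD/r$. Combining it with $\Phi_{\mathcal C}\ge\Phi_{\min}$ and Lemma 2 gives $\Psi_B/4$.

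For the third bound, we may assume that $\kappa:=\zeta^{1/4}\le1/4$. Put $K=\lceil\kappa n\rceil$, so that $K\le2\kappa n$. Fix an eigenbasis for each value of $\Pi$, with eigenvalues $\pi_1\ge\dots\ge\pi_n$. Write $\Pi^{-1}=H+T$, where $H$ is the part on the first $K$ eigenvectors. Define
$$W_1=(1-\kappa)H+\kappa T,\qquad W_2=\kappa H+(1-\kappa)T,$$
$$h=\mathbb E\sum_{j\le K}\pi_j,\qquad p_0=\frac{r-h+\kappa r}{n}.$$
Then $W_1+W_2=\Pi^{-1}$ and $0<p_0\le1$.

*Residual energy.* Apply the arithmetic–geometric mean inequality to the numbers $\kappa\pi_j$ for $j\le K$ and $\pi_j$ for $j>K$. This gives
$$(\det W_2)^{1/n}\ge(1-\kappa)\,\kappa^{2K/n}\,\frac{n}{\kappa r+r-\sum_{j\le K}\pi_j}.$$
By Lemma 3 and Jensen's inequality,
$$\mathbb E\operatorname{tr}(\Sigma W_2)\ge(1-\kappa)\,\kappa^{4\kappa}D/p_0.\tag{7}$$

*Leading eigenvalues.* Let $k=\#\{i:b_i>\kappa\}$. Then $k\le B/(n\kappa)\le\kappa^3n$.

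Let $p_1\ge\dots\ge p_n$ be the eigenvalues of $(1-\kappa)W_1^{-1}$. They consist of $\pi_1,\dots,\pi_K$ and of numbers no larger than $r/(\kappa K)\le r/(\kappa^2n)\le1$. So $\bar p_i:=\mathbb Ep_i$ satisfies
$$\bar p_i\le1,\qquad\sum_{i=1}^k\bar p_i\le h+\frac{kr}{\kappa^2n}\le h+\kappa r.$$
The trace of a product of symmetric matrices is at least the sum obtained by pairing their eigenvalues in opposite order. With Jensen's inequality, this gives
$$\mathbb E\operatorname{tr}(\Sigma W_1)\ge(1-\kappa)\sum_{i=1}^k\sigma_i/\bar p_i.\tag{8}$$

*Comparison with $\Psi_B$.* Set $\pi_i^\circ=\max\{\bar p_i,p_0\}$ for $i\le k$, and $\pi_i^\circ=p_0$ for $i>k$. These numbers lie in $(0,1]$, and their sum is at most $h+\kappa r+np_0=(1+2\kappa)r$. So $\pi^\circ/(1+2\kappa)$ is feasible in (1). For $i>k$ we have $(\sigma_i-\theta)_+\le(4^\kappa-1)\min\{\sigma_i,\theta\}$. Therefore
$$\Psi_B\le(1+2\kappa)\Big(\sum_{i=1}^k\frac{\sigma_i}{\bar p_i}+\frac{4^\kappa D}{p_0}\Big).$$
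Adding (7) and (8) now gives
$$\mathbb E\,\Phi_{\mathcal C}(\Sigma)\ge\frac{(1-\kappa)\kappa^{4\kappa}}{(1+2\kappa)4^\kappa}\Psi_B\ge\Big(1-C\kappa\ln\frac1\kappa\Big)\Psi_B\ge(1-C\zeta^{1/5})\Psi_B.$$

**(ii)** Let $\tilde\pi$ be the minimizer in (1) for $\tilde\sigma$. Its entries are nonincreasing.

If $\zeta\le1/4$, run Algorithm 1 with $\eta=C_0\sqrt\zeta$. Then $k\le B/(n\eta)\le\sqrt\zeta\,n$. Take $\pi_i=\tilde\pi_i$ for $1\le i\le k$, and let $\pi_0$ be the average of the remaining $\tilde\pi_i$. By convexity of $1/x$,
$$\Psi_B\ge\sum_{i=1}^k\frac{\sigma_i-\theta}{\pi_i}+\frac{n-k}{n}\cdot\frac D{\pi_0}.$$
Since $\operatorname{tr}\Sigma\le\Psi_B$, inequality (4) gives $\Phi\le(1+C\sqrt\zeta)\Psi_B$.

If $\zeta>1/4$, take $\eta=C_0$, $\pi_i=(\tilde\pi_i+r/n)/2$ and $\pi_0=r/(2n)$. Then (4) and Lemma 2 give $\Phi\le C\Psi_B$. ∎

### Proof of Theorem 2

A projector of rank $k\ge r$ has $\Phi_{\min}=k^2/r$ and $D=k\,4^{-B/(nk)}$. The bound $nD/r$ in Theorem 1(i) therefore gives $\rho(B)\ge\rho_0$.

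We next show that every spectrum satisfies
$$nD/r\le\rho_0\,\Phi_{\min}(\sigma).\tag{9}$$
Let $\lambda=r\rho_0/n$. By the definition of $\rho_0$,
$$\lambda\ge\min\{1,r/k\}\,4^{-B/(nk)}\quad\text{for }1\le k\le n,$$
where the cases $k<r$ follow from the case $k=r$. Given a feasible $\pi$ in (1), put $\beta_i=\frac12\log_2^+(\pi_i/\lambda)$. If exactly $k\ge1$ of these are positive, concavity of the logarithm gives
$$\sum_i\beta_i\le\frac k2\log_2\frac{\min\{1,r/k\}}{\lambda}\le\frac Bn.$$
By (2), $D\le\sum_i\sigma_i4^{-\beta_i}\le\lambda\sum_i\sigma_i/\pi_i$. Taking the infimum over $\pi$ proves (9).

Theorem 1(ii), Lemma 2 and (9) give $\rho(B)\le(1+C\sqrt\zeta)(1+\sqrt{\rho_0})^2$. The choice $k=\lceil\zeta n\rceil$ shows that $\rho_0\ge1/(8\zeta)$, and the upper bound follows.

Finally, $x\mapsto\frac nx4^{-B/(nx)}$ has its maximum $n^2/(eB\ln4)$ at $x=(B/n)\ln4$. In the stated range, this point lies in $[r,n]$ and tends to infinity. Rounding it to an integer changes the value by a factor $1+o(1)$. ∎

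### Proof of Theorem 3

**Lower bound.** We may assume $n\ge3$. Put $k=\lceil2n/3\rceil<n$. Let $\mathcal K$ be the set of pairs $(S,Z)$, with $S$ symmetric $k\times k$ and $Z\in\mathbb R^{(n-k)\times k}$, such that $\|S-I\|_2\le0.1$ and $\|Z\|_2\le0.1$. Define
$$X=\begin{pmatrix}I\\Z\end{pmatrix}S\begin{pmatrix}I&Z^\top\end{pmatrix},\qquad\Sigma=X^2.$$
The nonzero eigenvalues of $X$ lie in $[0.9,1.12]$. Since $r\le3k/4$, we have $r\|X\|_2\le\operatorname{tr}X$. The cap in (1) is thus inactive, and $\Phi_{\min}=(\operatorname{tr}X)^2/r$.

Take a $B$-bit design with ratio at most $1+\varepsilon$. Cover $[0.9k,1.12k]$ by $O(1/\varepsilon)$ intervals $[\tau,(1+\varepsilon)\tau]$ with $\tau\le2n$. For each interval and each inclusion matrix $\Pi$ of the design, define a *cell* as the set of points of $\mathcal K$ with
$$\tau\le\operatorname{tr}X\le(1+\varepsilon)\tau,\qquad\operatorname{tr}(X^2\Pi^{-1})\le(1+\varepsilon)(\operatorname{tr}X)^2/r.$$
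The cells cover $\mathcal K$. We show that each has small volume.

Put $A=\tau\Pi/r$, so that $\operatorname{tr}A\le\tau$. Every $X$ in the cell satisfies
$$\|A^{-1/2}(X-A)\|_F^2=\operatorname{tr}(X^2A^{-1})-2\operatorname{tr}X+\operatorname{tr}A\le\big((1+\varepsilon)^3-1\big)\tau\le7\varepsilon\tau.$$
Let $X$ and $X'$ lie in the same cell, and let $N$ project onto $\ker X$. Then
$$\|A^{-1/2}(X'-X)\|_F\le2\sqrt{7\varepsilon\tau},\qquad\|A^{1/2}N\|_F=\|A^{-1/2}(A-X)N\|_F\le\sqrt{7\varepsilon\tau}.$$
Insert the factor $A^{1/2}A^{-1/2}$ and use $\|FG\|_*\le\|F\|_F\|G\|_F$. This gives
$$\|X'-X\|_*\le Cn\sqrt\varepsilon,\qquad\|NX'\|_*=\|N(X'-X)\|_*\le Cn\varepsilon.$$
The upper left block of $X'-X$ is $S'-S$. The rows of $(-Z\ \ I)$ lie in $\ker X$, and the first $k$ columns of $(-Z\ \ I)X'$ form $(Z'-Z)S'$. Hence
$$\|S'-S\|_*\le Cn\sqrt\varepsilon,\qquad\|Z'-Z\|_*\le Cn\varepsilon.\tag{10}$$

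Both matrix spaces have dimension $d$ of order $n^2$. In either one, a standard Gaussian element has expected spectral norm at most $2\sqrt n$. So the mean $M$ of $\|\cdot\|_2$ over the Frobenius unit sphere is at most $C/\sqrt n$.

Measure volumes relative to the Frobenius unit ball. Urysohn's inequality bounds the volume of a convex body by the $d$-th power of the spherical mean of its support function. So the nuclear unit ball has volume at most $M^d$. By polar coordinates and Jensen's inequality, the spectral unit ball has volume at least $M^{-d}$. The ratio of these two volumes is at most $(C/n)^d$.

By (10), each cell therefore occupies at most a fraction $(C\sqrt\varepsilon)^{k(k+1)/2}(C\varepsilon)^{k(n-k)}$ of $\mathcal K$. There are $O(2^B/\varepsilon)$ cells, so
$$B\ge\Big(k(n-k)+\frac{k^2}4-1\Big)\log_2\frac1\varepsilon-Cn^2\ge\Big(\frac{n^2}3-2\Big)\log_2\frac1\varepsilon-Cn^2.$$

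**Upper bound.** We use the following covering of the orthogonal group.

**Lemma 4.** *Let $0<t\le t_{ij}\le1$ for $1\le i<j\le n$. There is a set $\mathcal U$ of orthogonal matrices with*
$$\log_2|\mathcal U|\le\sum_{i<j}\log_2\frac1{t_{ij}}+C\Big(n^2+\log_2\frac1t\Big)$$
*such that every orthogonal $Q$ has some $U\in\mathcal U$ whose columns satisfy $|q_i^\top u_j|\le2t_{ij}/\sqrt n$ for all $i<j$.*

*Proof.* Fix $Q$. Draw a Haar matrix $U$ column by column, from $u_n$ down to $u_1$. Given the later columns, $u_j=z/|z|$, where $z$ is standard Gaussian in a $j$-dimensional subspace. This subspace contains a unit vector $w$ orthogonal to $q_1,\dots,q_{j-1}$. Thus $w^\top z$ is independent of $(q_i^\top z)_{i<j}$.

Šidák's (1967) inequality states that a centered Gaussian vector $y$ satisfies $\Pr(|y_i|\le a_i\text{ for all }i)\ge\prod_i\Pr(|y_i|\le a_i)$. Each $q_i^\top z$ has variance at most one, so
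$$\Pr\big(|w^\top z|\ge\sqrt n,\ \ |q_i^\top z|\le t_{ij}\text{ for all }i<j\big)\ge e^{-Cn}\prod_{i<j}\frac{t_{ij}}3.$$
Multiplying over $j$, all the inequalities $|q_i^\top u_j|\le t_{ij}/\sqrt n$ hold with probability at least $p=e^{-Cn^2}\prod_{i<j}t_{ij}$.

Take a $(t/\sqrt n)$-net of the orthogonal group in spectral norm, of size $L\le(3\sqrt n/t)^{n^2}$. By a union bound, some list of $\lceil p^{-1}\ln(2L)\rceil$ matrices serves every net point. Passing from the nearest net point to $Q$ adds at most $t/\sqrt n$ to each inner product. ∎

It suffices to treat $\Sigma\succ0$. Indeed, $\Phi_{\mathcal C}(\Sigma)\le\Phi_{\mathcal C}(\Sigma+\delta I)$, and by (1) the optimal value for $\Sigma+\delta I$ tends to that for $\Sigma$ as $\delta\downarrow0$.

Let $\pi^\star$ and $\mu$ be as in Section 3. Then $\sigma_i/\pi_i^\star\ge\mu\pi_i^\star$, with equality when $\pi_i^\star<1$. In particular, $\Phi_{\min}\ge\mu r$. Define
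$$x_i=\varepsilon\Big\lceil\frac{n\pi_i^\star}{r\varepsilon}\Big\rceil,\qquad y_i=\min\{1,x_i\},\qquad\pi_i=\frac{rx_i}{(1+\varepsilon)n},\qquad t_{ij}^2=\frac{\varepsilon x_j}{x_iy_i}\quad(i<j).$$
The $x_i$ are nonincreasing, are at least $\varepsilon$, and sum to at most $(1+\varepsilon)n$. The vector $\pi$ is feasible in (1), with $\pi_i\ge\pi_i^\star/(1+\varepsilon)$. Also, $\varepsilon^2/(2n)\le t_{ij}^2\le1$.

Store $x$ and the index of the matrix $U$ given by Lemma 4. Use $\Pi=U\operatorname{diag}(\pi)U^\top$.

*Value.* Since $\pi$ is nonincreasing,
$$q_i^\top\Pi^{-1}q_i\le\frac1{\pi_i}+\sum_{j>i}\frac{4t_{ij}^2}{n\pi_j}\le\frac1{\pi_i}\Big(1+\frac{4\varepsilon}{y_i}\Big).$$
If $y_i<1$, then $\pi_i^\star\le ry_i/n<1$, and so $\sigma_i/\pi_i^\star=\mu\pi_i^\star\le y_i\Phi_{\min}/n$. It follows that $\sum_i\sigma_i/(\pi_i^\star y_i)\le2\Phi_{\min}$. Therefore
$$\operatorname{tr}(\Sigma\Pi^{-1})\le(1+\varepsilon)(1+8\varepsilon)\Phi_{\min}\le(1+17\varepsilon)\Phi_{\min}.$$

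*Memory.* The vector $x$ takes $O(n\log(n/\varepsilon))$ bits. Write $y_i=\varepsilon^{a_i}$, with $0\le a_1\le\dots\le a_n\le1$. We have
$$t_{ij}^{-2}\le\frac{y_i^2}{\varepsilon y_j}\max\{1,x_i\},\qquad\sum_i\ln\max\{1,x_i\}\le\sum_ix_i\le2n.$$
Consequently,
$$\sum_{i<j}\log_2\frac1{t_{ij}}\le\frac12\sum_{i<j}(1+a_j-2a_i)\log_2\frac1\varepsilon+Cn^2.$$
The coefficient of $\log_2(1/\varepsilon)$ is affine in $a$, so it is largest at a vertex of the simplex $0\le a_1\le\dots\le a_n\le1$. A vertex consists of $k$ zeros followed by $n-k$ ones. There the coefficient equals
$$\frac{k(k-1)}4+k(n-k)\le kn-\frac34k^2\le\frac{n^2}3.$$
Replacing $\varepsilon$ by $\varepsilon/17$ costs $O(n^2)$ further bits and completes the proof. ∎

### Proof of Proposition 2

**(i)** The derivation of (5) did not use symmetry of $P$. Applied to $\mathcal L$, it gives an $mn\times mn$ matrix $\Gamma$ with $0\prec\Gamma\preceq I$, $\operatorname{tr}\Gamma\le mr$, and $\mathbb E|\mathcal Lx|^2\ge x^\top\Gamma^{-1}x$ for all $x$.

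Let $\Gamma_{aa}$ be the diagonal block for row $a$. Then $\Pi=\frac1m\sum_a\Gamma_{aa}$ is an inclusion matrix. Using $(\Gamma^{-1})_{aa}\succeq(\Gamma_{aa})^{-1}$ and the convexity of the matrix inverse,
$$\mathbb E\|\mathcal L(\hat g)\|_F^2\ge\frac1m\sum_a\operatorname{tr}\big(\Sigma(\Gamma^{-1})_{aa}\big)\ge\operatorname{tr}(\Sigma\Pi^{-1}).$$

**(ii)** Draw one matrix from each of the $2^B$ laws, independently of $\Sigma$. Condition on these draws and on the encoder's random bits. Let $E$ project onto the row space of the selected matrix $\bar P$. Since $\bar P(I-E)=0$,
$$\|\Sigma^{1/2}(\bar P-I)\|_F^2\ge\operatorname{tr}\big(\Sigma(I-E)\big).$$
The matrix $W=I-E+E/64$ takes at most $2^B$ values and has $(\det W)^{1/n}\ge1/8$. Here $D=k\,4^{-B/(nk)}\ge k/4$, so Lemma 3 gives $\mathbb E\operatorname{tr}(\Sigma W)\ge k/32$. Subtracting $\mathbb E\operatorname{tr}(\Sigma E)/64\le k/64$ proves the claim. ∎
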